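# Representative Samples for Rule Lists: A Doubly Logarithmic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule lists can be trained on a random sample of a large dataset. The sample stands in for the dataset if it estimates the loss of every rule list within a relative error $\varepsilon$, with losses below a threshold $\theta$ estimated within $\varepsilon\theta$. For lists of single-feature rules on $d$ binary features, the known sufficient sample sizes exceed $d/(\varepsilon^2\theta)$ by a factor $\min\{\ln d,\ln(1/\theta)\}$. This factor pays for the possible orders of the rules.

We show that the correct factor is $\min\{\ln d,\ln\ln(1/\theta)\}$. More generally, we determine the sample size up to an absolute constant for every list length $k\le d$ and every number of features per rule. The upper bound comes from an entropy argument that counts the rule lists with few errors. For constant $\varepsilon$, we also prove that no weighted subset of the data improves on a uniform sample in the worst case. In particular, the worst-case size of a smallest $\theta$-net for decision lists is $\Theta\big(\frac d\theta\ln\ln\frac1\theta\big)$ for $2^{-cd}\le\theta\le c$, where $c>0$ is an absolute constant.

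## 1 Introduction

A rule list [21] classifies an instance by scanning a sequence of if-then rules until one applies. Such models are easy to inspect, but exact training algorithms such as CORELS [1] are expensive on large datasets. Pellegrina and Vandin [20] proposed SamRuLe, which runs an exact algorithm on a uniform sample. For lists of $k$ rules chosen among $N$ conditions, their sample size has order

$$\frac{k\ln N+\ln(1/\delta)}{\varepsilon^2\theta},$$

where $\delta$ is the failure probability.

Their analysis controls all rule lists at once. As a result, the solver may break ties in any way, and the analyst may change the penalty, forbid some lists, or enumerate many good lists without drawing a new sample.

The term $k\ln N$ has two parts. About $k\ln(eN/k)$ pays for choosing the rules, and about $k\ln k$ pays for ordering them. The order is what distinguishes a rule list from a set of rules, so we ask: *how many samples does the order cost, if the sample must represent the dataset for all rule lists?*

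The cost could plausibly be zero, since lists of single-feature rules have VC-dimension $O(d)$ whatever their length. It could also be the usual factor $\ln(1/\theta)$, since these lists are halfspaces, and halfspaces require that factor. The answer lies strictly between the two.

*Contributions.* Define

$$\omega(\theta)=k\ln\frac{eN}{k}+k\ln\min\Big\{k,\ \ln\frac e\theta\Big\}.\tag{1}$$

- We prove that the orderings of $k$ given rules produce only $(\ln(m/k))^{O(k)}$ distinct sets of at most $k$ errors on $m\gg k$ instances, and that this is tight (Section 4.1).
- We prove that a uniform sample of size $O\big((\omega(\theta)+\ln(1/\delta))/(\varepsilon^2\theta)\big)$ represents the dataset for all rule lists (Theorem 4.6). For $k\le d$ the bound is optimal in all parameters. The lower bound applies to every algorithm that must select a nearly optimal list from a prescribed admissible family (Theorem 4.8).
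- We prove that the term $(k/\theta)\ln\ln(1/\theta)$ is necessary even for a weighted subset chosen with full knowledge of the dataset (Theorem 5.1). This also determines the number of examples needed for every consistent decision list to generalize (Corollary 5.3).

For short lists, say $k\le\min\{d,N^{0.99}\}$, the sample size of SamRuLe is therefore optimal for this guarantee. For lists that may use a constant fraction of the conditions, and $\theta=1/\mathrm{poly}(k)$, its complexity term drops from $k\ln k$ to $k\ln\ln k$.

## 2 Related Works

The closest work is [20], from which we take the model and the notion of approximation. Its sample size comes from a union bound over rule lists, as does Rivest's original analysis [21].

The other known route is the VC-dimension. For a class of VC-dimension $v$, Li, Long and Srinivasan [15] proved that $O((v\ln(1/\theta)+\ln(1/\delta))/(\varepsilon^2\theta))$ samples suffice; see also [12]. Decision lists on $d$ features have $v=\Theta(d)$ [10]. For constant $\delta$, the sample size needed by arbitrary consistent learners was thus known to lie between $\Omega(d/\theta)$ and $O((d/\theta)\min\{\ln d,\ln(1/\theta)\})$ [3, 10, 21]. We know of no improvement, and recent work on decision lists [6] still uses the general VC bound.

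For general classes, Hanneke, Larsen and Zhivotovskiy [11] showed that proper learners can be forced to pay the factor $\ln(1/\theta)$. Our Theorem 4.8 follows their idea of lowering the weight of one planted error set. Improper learners avoid this factor [11, 18], but they need not return a rule list. They also do not estimate the losses of the other lists, which is needed to study collections of good models [17].

In geometry, halfspaces require $\theta$-nets of size $\Omega((d/\theta)\ln(1/\theta))$ [13, 19]. Planar rectangles have nets of worst-case size $\Theta((1/\theta)\ln\ln(1/\theta))$ [2, 19], although a uniform sample does not attain that size.

The general strategy of counting small ranges, and passing from this count to local packing numbers and sample sizes, is well established [5, 7, 9, 14, 23]. We follow it. Our new ingredients are the count for rule lists (Lemma 4.1) and the constructions of Sections 4.1.2 and 5.

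## 3 Preliminaries

A *dataset* $\mathcal D$ is a finite collection of instances $(s,t)$, with features $s\in\{0,1\}^d$ and label $t\in\{0,1\}$. Repetitions are allowed.

A *rule* consists of a condition and a prediction in $\{0,1\}$. A condition is a conjunction of between $1$ and $z\le d$ features, so there are $N=\sum_{i=1}^z\binom di$ conditions. A *rule list* is a sequence of rules followed by a default prediction. It predicts according to the first rule whose condition holds, and it *accepts* an instance if it predicts $1$. We write $\mathcal R_k^z$ for the lists with at most $k$ rules, where $1\le k\le N$.

Let $g(R,\mathcal D)$ be the fraction of instances of $\mathcal D$ that $R$ misclassifies. For $\alpha\ge0$, the regularized loss is $\ell(R,\mathcal D)=g(R,\mathcal D)+\alpha|R|$, where $|R|$ is the number of rules. A *sample* $\mathcal S$ consists of independent uniform draws from $\mathcal D$.

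**Definition 3.1.** For $\varepsilon,\theta\in(0,1]$, a sample $\mathcal S$ is *$(\varepsilon,\theta)$-representative* if

$$|g(R,\mathcal S)-g(R,\mathcal D)|\le\varepsilon\max\{g(R,\mathcal D),\theta\}\qquad\text{for all }R\in\mathcal R_k^z .$$

This is a relative approximation in the sense of [12]. The next definition is that of [20], stated for any family of admissible lists.

**Definition 3.2.** Let $R^\star$ minimize $\ell(\cdot,\mathcal D)$ over $\mathcal C\subseteq\mathcal R_k^z$. A list $\tilde R\in\mathcal C$ is an *$(\varepsilon,\theta)$-approximation in $\mathcal C$* if

$$\ell(\tilde R,\mathcal D)\le\ell(R^\star,\mathcal D)+\varepsilon\max\{\ell(R^\star,\mathcal D),\theta\}.$$

We write $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The function $\omega(\theta)$ in (1) is non-increasing and at least $k$.

## 4 Representative Samples

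The sample size depends on how many different lists can have a small error on the same data. Section 4.1 bounds this number from both sides, and Section 4.2 turns the bounds into sample sizes. The more routine proofs are in the Appendix.

The upper bounds hold, with the same proofs, for any pool of $N$ conditions and any distribution of labelled instances.

### 4.1 Complexity of Accurate Rule Lists

The *error set* of a list is the set of instances it misclassifies. Let $\Lambda(m,r)$ be the maximum, over datasets of $m$ instances, of the number of distinct error sets of size at most $r$ produced by $\mathcal R_k^z$.

#### 4.1.1 Upper bounds

We first fix the rules and vary only their order. Let $X$ be a set of at most $m$ elements. Suppose we have at most $K$ *accepting* rules and at most $K$ *rejecting* rules, where each rule $f$ covers a set $X_f\subseteq X$. An ordering of the rules accepts $x$ if some rule covers $x$ and the first such rule is accepting. A set $P\subseteq X$ is *feasible* if it is the set accepted by some ordering.

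**Lemma 4.1.** *Let $1\le r\le m$ and $\Gamma=r\ln(em/r)$. There are at most $\big(7(1+\Gamma/K)\big)^{2K}$ feasible sets of size at most $r$.*

The proof describes a feasible set by yes/no questions of the form "does this rejecting rule come now?". An accepted element must survive all the questions asked before its acceptance about the rules that cover it. With only $m$ elements available, the survivors cannot have faced much risk, and this limits the entropy of the answers.

*Proof.* **Step 1: a normal form.** Number the rules. Given a feasible $P$, we run a version of Rivest's greedy procedure [21]. Start with $Y=X$. To *apply* a rule $f$ is to delete $X_f$ from $Y$.

Let $\mathcal B$ be the set of rejecting rules that cover some element of $P$. First apply all rejecting rules outside $\mathcal B$. Then repeat the following round while $P\cap Y\neq\emptyset$.

1. Take the first accepting rule $a$ with $\emptyset\ne X_a\cap Y\subseteq P$. Call $X_a\cap Y$ the *batch* of the round, let $\kappa_a$ be its size, and apply $a$.
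2. For each rejecting rule $b$ that covers an element of the batch, in numerical order, ask whether $X_b\cap P\cap Y=\emptyset$. If the answer is yes, apply $b$.

Elements of $P$ leave $Y$ only in batches. At the start of each round, every rejecting rule disjoint from $P\cap Y$ has already been applied.

A suitable rule $a$ always exists. Take an ordering that accepts $P$, and let $f$ be its first rule that covers an element of $P\cap Y$. Then $f$ is accepting. Any $x\in X_f\setminus P$ is covered by an earlier rejecting rule. That rule is disjoint from $P\cap Y$, so it has been applied and $x\notin Y$. Hence $\emptyset\neq X_f\cap Y\subseteq P$.

The batches therefore partition $P$, and each accepting rule is used at most once. Put $\kappa_a=0$ for unused rules. Each $b\in\mathcal B$ is asked about once for every batch it meets, and only the last of these questions is answered yes.

**Step 2: decoding.** We claim that the rule used in a round is the first $a$ with $|X_a\cap Y|=\kappa_a>0$. The rule actually used satisfies this equation. Conversely, a rule satisfying it has not been used yet, and its eventual batch is a subset of $X_a\cap Y$ of the same size. So $X_a\cap Y\subseteq P$ and the rule is already eligible. This proves the claim, and it also shows that the procedure ends exactly when no such rule exists.

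Consequently, once $\kappa=(\kappa_a)$ and $\mathcal B$ are known, the answers given so far determine the next question and all batches that precede it. The full sequence of answers determines $P$.

Fix $\kappa$ and $\mathcal B$. Let $\mathcal P$ be the family of feasible sets that give these data, and let $\rho=\sum_a\kappa_a\le r$ be their common size. We will show that

$$\ln|\mathcal P|\le K\ln(1+\Gamma/K)+2K.\tag{2}$$

We may assume that $\mathcal P\ne\emptyset$ and $\rho\ge1$. Choose $P$ uniformly from $\mathcal P$. Let $b_i$ be the rule in question $i$, and let $h_i$ be the probability of the answer yes given the earlier answers. The binary entropy of $h$ is at most $h\ln(e/h)$, and exactly $|\mathcal B|$ answers are yes. The chain rule gives

$$\ln|\mathcal P|\le\mathbb E\sum_i h_i\ln\frac e{h_i},\qquad \mathbb E\sum_i h_i=|\mathcal B|\le K.\tag{3}$$

**Step 3: the risk faced by accepted elements.** Say that question $i$ *threatens* $x\in X$ if $b_i$ covers $x$ and $x$ has not yet been placed in a batch. This event is determined by the earlier answers. Define

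$$M_x=\prod_{i\text{ threatens }x}e^{h_i}\,\mathbf 1[\text{answer }i\text{ is no}],\qquad L_x=\sum_{i\text{ threatens }x}h_i .$$

Each factor of $M_x$ has conditional expectation $e^{h_i}(1-h_i)\le1$, so $\mathbb EM_x\le1$.

If $x\in P$, every question that threatens $x$ is answered no, and so $M_x=e^{L_x}$. Hence $\mathbb E\sum_{x\in P}e^{L_x}\le m$. Since $|P|=\rho$, Jensen's inequality gives

$$\mathbb E\sum_{x\in P}L_x\le\rho\ln(m/\rho)\le\Gamma .$$

Let $n_i$ be the number of later questions about $b_i$. Each of them follows a different later batch, and each such batch contains an element of $P$ threatened by question $i$. Therefore

$$\mathbb E\sum_i h_in_i\le\mathbb E\sum_{x\in P}L_x\le\Gamma.\tag{4}$$

**Step 4: the entropy bound.** For $h\ge0$ and $w>0$ we have $h\ln(e/h)\le h\ln(1/w)+w$. Put $\beta=K/(K+\Gamma)$ and apply this inequality, outcome by outcome, with $w=\beta e^{-\beta n_i}$:

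$$h_i\ln\frac e{h_i}\le h_i\ln\frac1\beta+\beta h_in_i+\beta e^{-\beta n_i}.$$

Among the questions about one rule, the numbers $n_i$ are distinct non-negative integers. The last terms of those questions thus sum to at most $\beta/(1-e^{-\beta})\le1+\beta$. By (3) and (4),

$$\ln|\mathcal P|\le K\ln\frac1\beta+\beta\Gamma+K(1+\beta),$$

which is (2).

Finally, there are at most $2^K$ choices of $\mathcal B$ and at most $\binom{\lfloor r\rfloor+K}{K}\le(e(1+\Gamma/K))^K$ choices of $\kappa$. The lemma follows because $2e^3<49$. ∎

**Theorem 4.2.** *Let $K=k+1$. For $1\le r\le m$,*

$$\Lambda(m,r)\le2\Big(\frac{2eN}k\Big)^k\Big(7+\frac{7r}K\ln\frac{em}r\Big)^{4K}.$$

*Proof.* A rule that repeats an earlier condition can be deleted. So there are at most $2\sum_{j\le k}2^j\binom Nj\le2(2eN/k)^k$ choices for the unordered set of rules and the default. Fix one, and treat the default as a rule that covers everything.

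On the instances labelled $0$, the error set is feasible when the rules predicting $1$ are taken as accepting. On the instances labelled $1$, it is feasible when the rules predicting $0$ are taken as accepting. Apply Lemma 4.1 to both parts and multiply. ∎

Dudley's subsampling argument [8] converts this count into a bound for every distribution.

**Corollary 4.3.** *Let $p,\gamma\in(0,1]$, and fix a distribution of labelled instances. Suppose that $M$ lists of $\mathcal R_k^z$ each have error probability at most $p$, and that any two of them disagree with probability more than $\gamma p$. Then*

$$\ln M\le C\big(\omega(p)+k\ln(e/\gamma)\big).$$

#### 4.1.2 Lower bounds

The double logarithm comes from the following construction. For even $T$, the *chain gadget* of width $T$ has features $a_1,\dots,a_{T/2}$ and $b_1,\dots,b_T$. It has one vector $s_B$ for each $B\subseteq[T]$ with $1\le|B|\le T/2$. The features equal to $1$ in $s_B$ are $a_{|B|}$ and all $b_u$ with $u\notin B$.

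For distinct $u_1,\dots,u_{T/2}\in[T]$, consider the list with default $0$ and rules

$$b_{u_1}\to0,\quad a_1\to1,\quad b_{u_2}\to0,\quad a_2\to1,\quad\dots,\quad b_{u_{T/2}}\to0,\quad a_{T/2}\to1.\tag{5}$$

A vector $s_B$ with $|B|=j$ reaches the rule $a_j\to1$ exactly when $B\supseteq\{u_1,\dots,u_j\}$. So the list accepts exactly the $T/2$ vectors $s_{\{u_1,\dots,u_j\}}$. These vectors reveal the order of the rules, although the gadget has fewer than $2^T$ vectors. We can thus afford $T\approx\log_2(1/\theta)$, and each rule contributes entropy of order $\ln T$.

The first term of $\omega(\theta)$ comes from a shattered set. The case $z=1$ of the next lemma is the construction of [20], and the general case is a variant of one by Littlestone [16].

**Lemma 4.4.** *If $k\le d$, there is a set of $v\ge ck\ln(eN/k)$ non-zero vectors, each subset of which is the set accepted by some list in $\mathcal R_k^z$ with default $0$.*

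**Theorem 4.5.** *Let $d\ge2$, $k\le d$ and $\theta\le1/4$. There are an integer $q\ge1$, a set $X$ of at most $q/(2\theta)$ non-zero vectors, and a family $\mathcal C\subseteq\mathcal R_k^z$ of lists with default $0$, such that:*

1. *$|\mathcal C|\ge\max\{2,e^{c\omega(\theta)}\}$;*
2. *each list in $\mathcal C$ accepts exactly $q$ vectors of $X$;*
3. *any two lists in $\mathcal C$ accept at most $3q/4$ common vectors of $X$.*

*Proof.* Suppose that a random list always accepts $q$ vectors, and that it shares more than $3q/4$ of them with any fixed outcome with probability at most $\pi$. Then a maximal family of outcomes satisfying property 3 has at least $1/\pi$ members. We give three constructions and take the one with the largest family.

(a) Take $q=1$, two unit vectors, and the two corresponding one-rule lists.

(b) If $v\ge2$, form $q=\lfloor v/2\rfloor$ disjoint pairs from the set of Lemma 4.4, and accept a random vector of each pair. Hoeffding's inequality allows $\pi=e^{-q/8}$.

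(c) Let $T$ be the largest even integer not exceeding $\min\{k/2,\log_2(1/\theta)\}$, and suppose that $T\ge12$. Take $G=\lfloor k/(2T)\rfloor$ chain gadgets on disjoint features, and concatenate independent uniformly random lists (5). This uses at most $k$ features and rules. We have $q=GT/2\ge k/8$ and $|X|\le G2^T\le q/(2\theta)$.

Given the previous choices, each accepted vector agrees with that of a fixed outcome with probability at most $2/T$. More than $3q/4$ agreements therefore have probability at most $2^q(2/T)^{3q/4}\le T^{-q/4}$.

Constructions (a) and (b) give $\ln|\mathcal C|\ge ck\ln(eN/k)$. Construction (c) gives the second term of (1) up to a constant. If $T<12$, that term is $O(k)$ and is absorbed by the first. ∎

The lists in (c) accept at least $(T/2)^{k/8}$ distinct sets, each of size at most $k$. Label all vectors $0$ and take $T\approx\log_2(m/k)$. Together with Theorem 4.2, this gives

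$$\Lambda(m,k)=(\ln(m/k))^{\Theta(k)}\qquad\text{for } z=1,\ d=k,\ C\le m/k\le2^{k/2}.$$

### 4.2 Approximation guarantees

**Theorem 4.6.** *Let $\varepsilon,\theta,\delta\in(0,1]$. For every dataset, a sample of size*

$$m\ge C\,\frac{\omega(\theta)+\ln(1/\delta)}{\varepsilon^2\theta}$$

*is $(\varepsilon,\theta)$-representative with probability at least $1-\delta$.*

The proof, in the Appendix, applies standard chaining to Corollary 4.3. The next statement shows that SamRuLe keeps its guarantee with this sample size.

**Proposition 4.7.** *Let $\mathcal S$ be $(\varepsilon/4,\theta)$-representative. For every $\alpha\ge0$ and every non-empty $\mathcal C\subseteq\mathcal R_k^z$, every minimizer $\tilde R$ of $\ell(\cdot,\mathcal S)$ over $\mathcal C$ is an $(\varepsilon,\theta)$-approximation in $\mathcal C$.*

*Proof.* Let $A=\max\{\ell(R^\star,\mathcal D),\theta\}$ and $\Delta=\ell(\tilde R,\mathcal D)-\ell(R^\star,\mathcal D)$. Since $g\le\ell$, the losses of $R^\star$ and $\tilde R$ are estimated within $\varepsilon A/4$ and $\varepsilon(A+\Delta)/4$, respectively. Hence $\Delta\le\varepsilon(2A+\Delta)/4$, which implies $\Delta\le\varepsilon A$. ∎

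We now show that Theorem 4.6 is tight.

**Theorem 4.8.** *Let $d\ge2$, $k\le d$, $\theta\le1/4$, $\varepsilon\le1/20$, $\delta\le1/8$ and $\alpha=0$. There is a family $\mathcal C\subseteq\mathcal R_k^z$ with the following property. Suppose that an algorithm receives a sample of size $m$ and, for every dataset, returns an $(\varepsilon,\theta)$-approximation in $\mathcal C$ with probability at least $1-\delta$. Then*

$$m\ge c\,\frac{\omega(\theta)+\ln(1/\delta)}{\varepsilon^2\theta}.$$

*For $\varepsilon\le1/80$, the same bound is necessary for a sample to be $(\varepsilon,\theta)$-representative with probability at least $1-\delta$ on every dataset.*

*Proof.* Take $q$, $X$ and $\mathcal C$ from Theorem 4.5. Choose rational numbers $u\in[\theta/(2q),\theta/q]$ and $\eta\in(8\varepsilon,10\varepsilon]$.

For $R\in\mathcal C$, define a dataset $\mathcal D_R$ with all labels $0$. Each vector of $X$ accepted by $R$ has frequency $(1-\eta)u$, and each other vector of $X$ has frequency $u$. The zero vector takes the remaining frequency, which is at least $1/2$ and does not depend on $R$.

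On $\mathcal D_R$, the list $R$ has loss at most $\theta$. The loss of any other list of $\mathcal C$ is larger by at least $\eta uq/4>\varepsilon\theta$. So the algorithm must identify $R$.

The Kullback–Leibler divergence between samples from $\mathcal D_R$ and $\mathcal D_{R'}$ is at most

$$mqu\,\eta\ln\frac1{1-\eta}\le200\,m\varepsilon^2\theta=:I .$$

Fano's inequality gives $I\ge(1-\delta)\ln|\mathcal C|-\ln2$, and the Bretagnolle–Huber inequality gives $I\ge\ln(1/(4\delta))$; see [22, Chapter 2]. For $\delta\le1/8$, these imply $I\ge c(\ln|\mathcal C|+\ln(1/\delta))$, which proves the first claim. The second follows from Proposition 4.7. ∎

## 5 Comparison to Arbitrary Subsets

The chain gadget is hard for a uniform sample, but a subset chosen after inspecting the data could do better. For example, the $T$ vectors $s_{\{u\}}$ alone detect an error of every list (5). We now build datasets on which no choice helps.

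A subset $W\subseteq\mathcal D$ is a *$\theta$-net* if every list $R$ with $g(R,\mathcal D)\ge\theta$ makes an error on $W$. A subset that is not a $\theta$-net is not $(\varepsilon,\theta)$-representative for any $\varepsilon<1$, under any weights.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for $z=1$, $k\le d$ and $2^{-c_0k}\le\theta\le c_0$. Some dataset with all labels $0$ has no $\theta$-net of size at most $c_0\,\omega(\theta)/\theta$, even for the lists with default $0$.*

Theorem 4.6 with $\varepsilon=1/2$ gives a matching upper bound. In this range, the worst-case size of a smallest $\theta$-net is therefore

$$\Theta\Big(\frac k\theta\Big(\ln\frac{ed}k+\ln\ln\frac1\theta\Big)\Big).$$

Call a collection $X$ of instances *$(k,q)$-hard* if, for every $W\subseteq X$ with $|W|\le|X|/4$, some list in $\mathcal R_k^1$ with default $0$ accepts at least $q$ instances of $X$ and none of $W$. The next proposition is the main step. The Appendix derives Theorem 5.1 from it.

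**Proposition 5.2.** *Let $T\ge256$ be even, $\tau=\lfloor\frac12\log_2T\rfloor$ and $k\ge4T^{17}$. There is a $(k,q)$-hard collection $X$ on at most $k$ features, with $q\ge k\tau/64$ and $|X|\le2^{T^8}q$.*

The idea is to let each instance play independent roles in many groups of features. Membership in $W$ is a single bit, so it says little about the role in a randomly chosen group. Within that group, $W$ then behaves like a random sample.

*Proof.* Put $L=T^6$ and $G=\lfloor k/(2LT)\rfloor$.

**Step 1: the instances.** A *role* is a pair $(B,y)$ with $B\subseteq[T]$, $1\le|B|\le T/2$ and $y\in[\tau]$. It stands for the $y$-th copy of the gadget vector $s_B$. Its *colour* is

$$\Big(|B|,\ \sum_{u\in B}u\bmod T,\ y\Big).$$

A *card* is a role $(B,y)$ together with an index $w\in\big[T!/\binom T{|B|}\big]$. The index makes all sizes of $B$ equally frequent. Let $\Omega$ be the set of cards. A uniform card has role $(B,y)$ with probability

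$$\pi(B,y)=\frac{2}{T\tau\binom T{|B|}}.$$

A *block* is a triple $(p,Q,f)$ with $p\in[G]$, $Q\subseteq[L]$, $|Q|<L/2$ and $f\in\big[L!/\binom L{|Q|}\big]$. For each size of $Q$ there are exactly $L!$ pairs $(Q,f)$.

The collection $X$ has one instance for each block and each tuple $(o_1,\dots,o_L)\in\Omega^L$. For $i\in[L]$, the role of an instance *in group $i$* is the role of $o_i$. Its *serial number in group $i$* consists of $Q$, $f$, the index of $o_i$, and all cards $o_l$ with $l\ne i$. An instance is determined by $p$ together with its role and serial number in any one group.

Since $|\Omega|\le T^{T+2}$, we have

$$L\cdot L!\cdot|\Omega|^L\le T^{(T+9)L}\le2^{T^8}.$$

So serial numbers can be written with $T^8$ bits, and $|X|\le G2^{T^8}$.

**Step 2: the features.** Each group $i$ has its own features. They are all $0$ on instances with $i\in Q$. On an instance with $i\notin Q$ and role $(B,y)$ in group $i$, they are as follows.

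- Group $i$ has $G$ disjoint copies of the features of the chain gadget. Copy $p$ takes the value $s_B$, and the other copies are $0$.
- Group $i$ has a *selector* for each colour, bit position and bit value. The selector is $1$ if the role has that colour and the serial number has that value in that position.

There are at most $T^{11}$ selectors per group. The total number of features is at most $3LGT/2+T^{17}\le k$.

**Step 3: a random list.** Fix $W$ with $|W|\le|X|/4$. We build a list with default $0$ in $L/2$ stages. At each stage, let $Q$ be the set of groups used so far. Choose independently and uniformly a new group $i\notin Q$ and an index $f$.

For each colour, choose independently and uniformly a card index and cards $(o_l)_{l\neq i}$. Together with $Q$ and $f$, these form a serial number for that colour. Append the selector rules of group $i$, with prediction $0$, that reject every instance whose serial number differs from the one chosen for its colour.

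Among the instances with a non-zero feature in group $i$, exactly one now remains for each $p$ and each role $(B,y)$. Call it $x(p,B,y)$. It belongs to the block $(p,Q,f)$, so no rule of an earlier stage covers it.

For each $p\in[G]$, run the following *walk*, starting from $B_0=\emptyset$. At step $j=1,\dots,T/2$:

1. Query whether $x(p,B_{j-1}\cup\{u\},y)\in W$, for all $u\notin B_{j-1}$ and $y\in[\tau]$. Call $u$ *free* if all its $\tau$ answers are no.
2. If no $u$ is free, stop the walk.
3. Otherwise choose a free $u$ uniformly and put $B_j=B_{j-1}\cup\{u\}$. Append the rules $b_u\to0$ and $a_j\to1$ of copy $p$ in group $i$.

As in (5), the rule $a_j\to1$ accepts exactly the $\tau$ instances $x(p,B_j,y)$, and none of them is in $W$. A walk that completes all steps thus accepts $T\tau/2$ instances. No feature is used twice, so the list has at most $k$ rules.

**Step 4: many walks complete.** Fix a stage and $p$, and condition on $(Q,f)$. Let $\rho$ be the fraction of the block $(p,Q,f)$ that lies in $W$. Let $\varphi_i(B,y)$ be the same fraction among the instances of the block that have role $(B,y)$ in group $i$.

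In a uniform instance of the block, the $L$ roles are independent. The functions $\varphi_i-\rho$ are therefore projections of $\mathbf 1_W-\rho$ onto mutually orthogonal subspaces. Bessel's inequality gives

$$\sum_{i=1}^L\mathbb E_\pi(\varphi_i-\rho)^2\le\rho(1-\rho)\le\tfrac14 .$$

The group $i$ is uniform among at least $L/2$ values. By Cauchy–Schwarz,

$$\mathbb E_i\,\mathbb E_\pi|\varphi_i-\rho|\le(2L)^{-1/2}.\tag{6}$$

All roles queried in one walk have different colours: different steps have different sizes $|B|$, and within a step different $u$ give different residues. So, given $i$ and the past of this walk, a query with role $(B,y)$ is answered yes with probability $\varphi_i(B,y)$.

Compare this with an *ideal* walk, whose answers are independently yes with probability $\rho$. The law of its set of queried roles is invariant under permutations of $[T]$, and it queries at most $T$ roles for each $|B|$ and $y$. It therefore queries $(B,y)$ with probability at most

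$$T\Big/\binom T{|B|}=\frac{T^2\tau}2\,\pi(B,y).$$

Couple the two walks query by query, so that a common query gets different answers with probability $|\varphi_i(B,y)-\rho|$. By (6), they ever differ with probability at most

$$\frac{T^2\tau}2\,(2L)^{-1/2}\le\frac\tau T\le\frac14 .$$

Suppose that $\rho\le1/2$. In the ideal walk, each candidate is free with probability at least $2^{-\tau}\ge T^{-1/2}$, and each step has at least $T/2$ independent candidates. The ideal walk thus stops early with probability at most $(T/2)e^{-\sqrt T/2}\le1/4$. Hence the real walk completes with probability at least $1/2$.

Finally, choose the stage and $p$ uniformly. Then $(p,Q,f)$ is a uniform block, so $\mathbb E\rho=|W|/|X|\le1/4$, and $\rho\le1/2$ with probability at least $1/2$. In expectation, at least a quarter of the $GL/2$ walks complete. Some outcome therefore accepts at least

$$q:=\frac{LGT\tau}{16}\ge\frac{k\tau}{64}$$

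instances. Since $q\ge G$, we also have $|X|\le2^{T^8}q$. ∎

In the classical realizable PAC model, our bounds give the following.

**Corollary 5.3.** *Let $z=1$, $C\le k\le d$, $\theta\le c$ and $\delta\le1/4$. Let $m$ be the least sample size such that, for every distribution labelled by a list in $\mathcal R_k^1$, with probability at least $1-\delta$ all lists in $\mathcal R_k^1$ consistent with the sample have error below $\theta$. Then $m=\Theta((\omega(\theta)+\ln(1/\delta))/\theta)$. For lists of unrestricted length, that is $k=d$,*

$$m=\Theta\left(\frac{d\min\{\ln d,\ \ln\ln(1/\theta)\}+\ln(1/\delta)}\theta\right).$$

## 6 Conclusions

We determined the size of a sample that represents a dataset for all rule lists. Choosing the rules costs $k\ln(eN/k)$, and ordering them costs $k\min\{\ln k,\ln\ln(1/\theta)\}$. For constant $\varepsilon$, in the range of Theorem 5.1, no weighted subset does better than a uniform sample in the worst case.

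Our lower bounds concern simultaneous estimation, selection from an admissible family, and solvers that may return any consistent list. They do not assert that every algorithm needs this many samples to find one good unconstrained list. We have not optimized the constants, and we report no experiments. The optimal dependence on $\varepsilon$ for subsets chosen from the data remains open.

## A Appendix

### A.1 Proofs of Section 4.1

*Proof of Corollary 4.3.* Put $\lambda=\ln M$ and $K=k+1$. The lists of $\mathcal R_k^z$ compute at most $2(2eN/k)^kk!$ functions, so

$$\lambda\le C\big(k\ln(eN/k)+k\ln k\big).$$

It remains to prove the bound with $\ln\ln(e/p)$ in place of $\ln k$. We may assume that $\lambda\ge K$.

Draw $m=\lceil4\lambda/(\gamma p)\rceil$ independent instances, and put $r=\min\{m,4mp\}$. The probability that some two of the lists agree on all these instances is at most $M^2e^{-4\lambda}<1/2$.

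By Markov's inequality, each list makes more than $r$ errors with probability at most $1/4$. So, with probability at least $1/2$, at least half of the lists make at most $r$ errors. Hence $M\le2\Lambda(m,r)$.

We have $1\le r\le20\lambda/\gamma$ and $\ln(em/r)\le\ln(e/p)$. Theorem 4.2 gives

$$\lambda\le\ln4+k\ln\frac{2eN}k+4K\ln\frac{147\ln(e/p)}\gamma+4K\ln\frac\lambda K .$$

Since $4\ln y\le y/2+5$ for all $y>0$, the last term is at most $\lambda/2+5K$. Rearranging completes the proof. ∎

*Proof of Lemma 4.4.* A set of $\lfloor\log_2(w+1)\rfloor$ points has at most $w$ non-empty subsets. So $w$ features suffice to assign one feature to each of these subsets.

For $z=1$, take $k$ such point sets on disjoint features, with $w=\lfloor d/k\rfloor$. Let each feature be $1$ exactly on its subset. At most one rule per point set then accepts any prescribed subset. The number of points is $k\lfloor\log_2(w+1)\rfloor\ge ck\ln(ed/k)$.

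For $z\ge2$, take $\lfloor z/2\rfloor$ such point sets on disjoint features, with $w=\lfloor d/z\rfloor$. Now let each feature be $0$ exactly on its subset. This uses at most $\lfloor d/2\rfloor$ features. A possibly empty conjunction of at most $\lfloor z/2\rfloor\le z-1$ of them cuts out any subset of the union.

Make $\lceil k/2\rceil$ copies of this union, and mark each copy with its own new feature. One rule per copy accepts any prescribed subset. The number of points is

$$\lceil k/2\rceil\,\lfloor z/2\rfloor\,\lfloor\log_2(w+1)\rfloor\ge ckz\ln(ed/z).$$

The claim follows from $N\le(ed/z)^z$. ∎

### A.2 Proofs of Section 4.2

We use two standard facts [4, Chapters 11–13]. Let $\mathcal E$ be a finite family of events containing $\emptyset$. Let $\mu_m$ be the empirical measure of $m$ independent draws from $\mu$, and put $Z=\max_{E\in\mathcal E}|\mu_m(E)-\mu(E)|$.

**Symmetrization and Dudley's inequality.** Let $\sigma^2=\max_{E\in\mathcal E}\mu_m(E)$. Let $M(u)$ be the largest size of a subfamily in which $\mu_m(E\triangle E')>u^2$ for all $E\neq E'$. Then

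$$\mathbb EZ\le\frac C{\sqrt m}\,\mathbb E\int_0^\sigma\sqrt{\ln(2M(u))}\,du.\tag{7}$$

**Talagrand's inequality.** If $\mu(E)\le p$ for all $E\in\mathcal E$, then for $y>0$, with probability at least $1-e^{-y}$,

$$Z\le2\,\mathbb EZ+C\Big(\sqrt{\frac{py}m}+\frac ym\Big).\tag{8}$$

*Proof of Theorem 4.6.* Let $\mu$ be uniform on $\mathcal D$, and write $\omega=\omega(\theta)$. For $p\ge\theta$, let $\mathcal E$ consist of $\emptyset$ and the error sets of measure at most $p$. Let $Z_p$ be the corresponding deviation.

Put $\hat p=\min\{1,p+Z_p\}$, so that $\hat p\ge\max\{\sigma^2,\theta\}$. For each outcome of the sample and each $0<u\le\sqrt{\hat p}$, apply Corollary 4.3 to the distribution $\mu_m$, with error bound $\hat p$ and $\gamma=u^2/\hat p$. This gives

$$\ln(2M(u))\le C\big(\omega+k\ln(e\hat p/u^2)\big).$$

The integral in (7) is thus at most $C\sqrt{\hat p\,\omega}$. By Jensen's inequality, $\mathbb EZ_p\le C\sqrt{(p+\mathbb EZ_p)\omega/m}$. Solving for $\mathbb EZ_p$ and using (8), we obtain, with probability at least $1-e^{-y}$,

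$$Z_p\le C\Big(\sqrt{\frac{p(\omega+y)}m}+\frac{\omega+y}m\Big).\tag{9}$$

Apply (9) with $p_j=2^j\theta$ and $y_j=\ln(1/\delta)+j+1$, for all $j\ge0$. The failure probabilities sum to less than $\delta$. Moreover, $\omega+y_j\le2^{j+1}(\omega+\ln(1/\delta))$. If the constant in the theorem is large enough, (9) therefore gives $Z_{p_j}\le\varepsilon p_j/2$ for all $j$.

For a list $R$, take the least $j$ with $g(R,\mathcal D)\le p_j$. Then $p_j\le2\max\{g(R,\mathcal D),\theta\}$, and the inequality of Definition 3.1 follows. ∎

### A.3 Proofs of Section 5

*Proof of Theorem 5.1.* Put $k'=\lfloor k/2\rfloor$. If $c_0$ is small enough, the hypotheses imply

$$k'\ge2\lceil\log_2(1/\theta)\rceil .$$

Suppose that $X$ is $(k',q)$-hard, uses at most $\lfloor d/2\rfloor$ features, and satisfies $|X|\le q/\theta$. We claim that some dataset has no $\theta$-net of size at most $q/(8\theta)$.

Let $\mathcal D$ consist of $J=\lfloor q/(\theta|X|)\rfloor$ copies of $X$, all labelled $0$. Note that $1\le J\le1/\theta$. Add $2\lceil\log_2J\rceil$ features that hold the bits of the copy number and their negations. Then $\lceil\log_2J\rceil$ rules can reject all copies except a chosen one.

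If $|W|\le q/(8\theta)\le J|X|/4$, some copy has at most a quarter of its instances in $W$. Reject the other copies, and continue with the list given by hardness. The resulting list has at most $k$ rules, makes no error on $W$, and has error at least $q/(J|X|)\ge\theta$ on $\mathcal D$. This proves the claim.

We apply the claim to two collections.

1. Lemma 4.4, for $k'$ rules and $\lfloor d/2\rfloor$ features, gives a set of size $v\ge ck\ln(ed/k)$. This set is $(k',3v/4)$-hard.
2. Let $T$ be the largest even integer with $4T^{17}\le\log_2(1/\theta)$. For small $c_0$ we have $T\ge256$. Also $k'\ge4T^{17}$ and $2^{T^8}\le1/\theta$. Proposition 5.2 gives a $(k',q)$-hard collection with $q\ge ck\ln\ln(e/\theta)$ and $|X|\le q/\theta$.

One of the two has $q\ge c\,\omega(\theta)$, which proves the theorem. ∎

*Proof of Corollary 5.3.* The upper bound is Theorem 4.6 with $\varepsilon=1/2$.

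For the lower bound, put $\theta_1=\max\{\theta,2^{-c_0k}\}$. Then $\theta_1\le c_0$ and $\omega(\theta)\le\omega(\theta_1)+Ck\le C\omega(\theta_1)$. Take the dataset of Theorem 5.1 for $\theta_1$ and give it total probability $\theta/\theta_1$. Give the remaining probability to the zero vector, labelled $0$.

Suppose that $m\le c_0\,\omega(\theta_1)/(2\theta)$. By Markov's inequality, with probability at least $1/2$ the sample contains at most $c_0\,\omega(\theta_1)/\theta_1$ instances of that dataset. In that case, some list with default $0$ is consistent with the sample and has error at least $\theta$.

For the term $\ln(1/\delta)/\theta$, give probability $\theta$ to a unit vector and the rest to the zero vector, both labelled $0$. The unit vector is missed with probability $(1-\theta)^m$, and a one-rule list accepting it is then consistent. Requiring $(1-\theta)^m\le\delta$ gives $m\ge c\ln(1/\delta)/\theta$. ∎
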